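# Degree-Aware Space-Time Tradeoffs for Sum-Product Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deeds, Merkl, Pichler and Suciu arranged the space-efficient plans for sum-product queries in a hierarchy whose best class is that of recursive pseudo-trees. We give a class of Las Vegas plans that strictly dominates it, over every commutative semiring and with bounds in terms of the database size $N$. On suitable queries the time exponent, or the space exponent, drops by an arbitrarily large factor. The 4-cycle is evaluated in time $\tilde O(N^{3/2})$ with space $\tilde O(N^{1/6})$ in place of $N^{1/2}$.

For tree-shaped binary queries we prove a lower bound against straight-line programs over the counting and tropical semirings. Our plans match it at every space bound for the 4-path and for complete binary trees with an even number of levels. Finally, using the subcubic min-plus product of Alman and Vassilevska Williams, we refute the Triple $k$-Clique Conjecture. The algorithm is deterministic for polynomially bounded integer weights and Las Vegas for real weights.

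## 1 Introduction

A sum-product query (SPQ) joins relations whose tuples carry semiring values and then aggregates the result. Conjunctive queries, counting queries and minimum-weight subgraph problems all have this form. The fastest general algorithms store intermediate results that can be as large as their running time. When memory is fixed in advance, one needs to know how fast a query can be answered within that memory.

Deeds, Merkl, Pichler and Suciu [9] began the systematic study of this question. They give each query plan $\Pi$ a *space exponent* $s(\Pi)$ and a *time exponent* $t(\Pi)$. On a database $D$, the plan needs about $|D|^{s(\Pi)}$ cells besides the input and about $|D|^{t(\Pi)}$ steps. Classes of plans are compared as follows.

**Definition 1.1 (Domination [9]).** A class $\mathcal C_1$ *dominates* $\mathcal C_2$, written $\mathcal C_1\preceq\mathcal C_2$, if for every query $Q$ and every $\Pi_2\in\mathcal C_2(Q)$ some $\Pi_1\in\mathcal C_1(Q)$ has $s(\Pi_1)\le s(\Pi_2)$ and $t(\Pi_1)\le t(\Pi_2)$. We write $\mathcal C_1\prec\mathcal C_2$ if, in addition, the converse fails.

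Their hierarchy starts from Generic Join [19] and passes through pseudo-trees [11], tree decompositions, and pseudo-trees with caches and resets [8]. It ends with the class $\mathcal{RPT}$ of *recursive pseudo-trees*, which dominates all the others [9, Thms. 7.5 and 7.6]. We know of no later class that improves on it. An RPT plan never has a time exponent below the fractional hypertree width $\mathit{fhw}$ [9, Thm. 7.7], and it has no use for memory between constant and linear size. For the 4-cycle, Deeds et al. give a separate algorithm with exponents $(1/2,3/2)$. They also propose the Triple $k$-Clique Conjecture as a source of lower bounds.

Partitioning the data by degrees is the usual way to get below $\mathit{fhw}$. It goes back to the cycle algorithms of Alon, Yuster and Zwick [4] and underlies the algorithms for submodular width [17, 1]. Joglekar and Ré [14] choose a plan for each degree class, and Ngo [18] analyses Generic Join under degree constraints. These works do not give tradeoffs for a prescribed amount of memory.

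For dense inputs it is well known that memory can be saved by cutting index ranges into blocks and recomputing. Cociorva et al. [7] combine this with loop fusion for tensor contractions. Related schemes exist for reachability [5] and for satisfiability on bounded treewidth [6]. We borrow blocking and fusion from this line of work, and the hashing of each variable to a chosen number of buckets from parallel joins [2].

Lower bounds for semiring computations usually follow the parse-tree method of Jerrum and Snir [13]. It has given tight bounds on the size of circuits and formulas for homomorphism polynomials [15] and for sum-product queries [10].

**Our Contributions.** We introduce the class $\mathcal{BD}$ of *batched decompositions*. A plan first partitions the database by degrees (Sec. 3). For each part it chooses a tree decomposition and a loop nest for every bag (Sec. 4). A loop may fix a variable, reveal some bits of its hash value, or restrict it to a stored batch of values that are reachable from another variable. We prove the following.

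1. $\mathcal{BD}\prec\mathcal{RPT}$ (Sec. 5). The new class is strictly faster, at some space bound, on every query for which more memory helps RPT plans at all. The gain in either exponent can be an arbitrarily large factor. Time exponents below $\mathit{fhw}$ occur even at space exponent $0$.

2. For a tree-shaped binary query of treedepth $\mathit{td}$, straight-line programs with $S\le N$ registers over the counting or tropical semiring need $\tilde\Omega\big(S(N/S)^{\mathit{td}/2}\big)$ steps in the worst case (Sec. 6). Our plans attain this bound for infinitely many trees. For every tree, their exponent exceeds $1$ by at most twice the necessary amount. The hard databases are sparse.

3. The Triple $k$-Clique Conjecture is false for every even $k\ge4$ (Sec. 7). This result uses the min-plus product of [3], so it needs more than the semiring operations.

| Query | Exponents $(s,t)$ with the methods of [9] | This paper | Lower bound for semiring programs |
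|---|---|---|---|
| 4-path | $(0,2)$, $(1,1)$ | $(s,\frac{3-s}2)$ | matching |
| complete binary tree, $2q$ levels | $(0,q)$, $(1,1)$ | $(s,\,q-(q-1)s)$ | matching |
| path, $L$ variables | $t\ge\frac12\log L$ if $s<1$ | $(s,\,1+(1-s)\log L)$ | within $O(\log\log L)$ |
| 4-cycle | $(0,2)$, $(\frac12,\frac32)$ | $(s,\frac53-s)$ for $s\le\frac16$ | none |
| arity-$r$ queries of Thm. 5.4 | $s\ge1$ if $t=\mathit{fhw}$ | $(\frac1r,\mathit{fhw})$ | none |

*Table 1: Examples. Unless stated otherwise, $s$ is any rational in $[0,1]$.*

Proofs that are not given in the body appear in the appendix.

## 2 Preliminaries

Fix a commutative semiring $(\mathbb K,\oplus,\otimes,\mathbf 0,\mathbf 1)$. A relation assigns an *annotation* in $\mathbb K$ to each tuple. Its *support*, the set of tuples with nonzero annotation, is finite. The size $|D|$ of a database is the total size of the supports. An SPQ
$$Q(X)\leftarrow\bigotimes_{i=1}^m R_i(X_i)$$
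has variables $V=\bigcup_iX_i$ and head $X\subseteq V$. It maps $\mathbf x$ to $\bigoplus_{\mathbf v:\mathbf v[X]=\mathbf x}\bigotimes_iR_i(\mathbf v[X_i])$, and it is *scalar* if $X=\emptyset$. We write $J$ for the natural join of the supports. Only tuples of $J$ contribute to the sum.

Let $A\in X_i$ and let $\mathbf w$ be a tuple on $W\not\ni A$. The *list* $R_i[A\mid\mathbf w]$ is the set of $A$-values of the support tuples of $R_i$ that agree with $\mathbf w$ on $W\cap X_i$.

We write $z^+=\max(z,0)$ and $y(Y)=\sum_{A\in Y}y_A$. Logarithms are binary. A *packing* is a vector $y\in\mathbb R_{\ge0}^V$ with $y(X_i)\le1$ for all $i$. By duality, the fractional edge cover number $\rho^*(Y)$ is the maximum of $y(Y)$ over all packings.

A *tree decomposition* $(T,\chi)$ is a rooted tree with bags $\chi(u)\subseteq V$. The bags containing any one variable form a subtree, the root bag contains $X$, and each atom is assigned to one node whose bag contains its variables. We put $Z_u=\chi(u)\cap\chi(\mathit{parent}(u))$, and $Z_u=X$ at the root. The least possible value of $\max_u\rho^*(\chi(u))$ is $\mathit{fhw}(Q)$.

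A *pseudo-tree* is a rooted tree on $V$ in which the variables of every atom lie on one branch. The *treedepth* $\mathit{td}(Q)$ is the least number of levels of a rooted forest with this property.

**Model of computation.** We use the RAM model of [9]. The query is fixed, a cell holds a domain value or a semiring element, and the input does not count as space. Sorting the input is also free of space. We read this as follows: a relation, or a degree class of it, can be made available in the constantly many lexicographic orders that a plan uses. RPT plans also use several variable orders. Domain values are $O(\log|D|)$-bit strings, and we may order them by their hash values. The notation $\tilde O$, $\tilde\Omega$ hides polylogarithmic factors, in space as well as in time.

## 3 Partitioning by Degrees

In a binary relation of size $N$, at most $N^{1-e}$ values have degree $N^e$ or more. So a variable has few values, or its values have few neighbours. A profile records this information for relations of any arity.

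**Definition 3.1.** A *profile* $d$ consists of numbers $d_i(A\mid W)\ge0$ for all $A\in X_i$ and $W\subseteq X_i\setminus\{A\}$. They are nonincreasing in $W$, and for every ordering $A_1,\dots,A_k$ of $X_i$,
$$\sum_jd_i(A_j\mid A_1,\dots,A_{j-1})\le1 .$$
A database *obeys* $d$ with parameter $N$ if $|R_i[A\mid\mathbf w]|\le N^{d_i(A\mid W)}$ for all $i,A,W$ and all tuples $\mathbf w$ on $W$. For any $W\subseteq V\setminus\{A\}$ we put $d(A\mid W)=\min_{i:A\in X_i}d_i(A\mid W\cap X_i)$.

For the upper bounds of Secs. 3–6, let $a$ be the largest arity and let $N$ be the least power of two with $N\ge2^a|D|$. The next lemma is standard degree uniformization (cf. [14]), carried out in place.

**Lemma 3.2.** Each relation can be partitioned into $\log^{O(1)}N$ parts so that every choice of one part per relation obeys a profile. These choices and their profiles can be enumerated in total time $\tilde O(N)$ with $O(1)$ cells.

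The answer on $D$ is the sum of the answers on these choices. This holds in every semiring, because the parts are disjoint. The next lemma shows that degree bounds are never worse than edge cover bounds.

**Lemma 3.3.** Let $A_1,\dots,A_k\notin W$ be distinct. Put $y_{A_j}=d(A_j\mid W\cup\{A_1,\dots,A_{j-1}\})$, and $y_A=0$ for all other $A$. Then $y$ is a packing. In particular, $\sum_jy_{A_j}\le\rho^*(\{A_1,\dots,A_k\})$.

*Proof.* Fix an atom. List the $A_j$ that lie in $X_i$ by increasing index, and extend this list to an ordering of $X_i$. By monotonicity, each of these $y_{A_j}$ is at most the corresponding term in Definition 3.1. ∎

For binary queries we abbreviate $x_A=d(A\mid\emptyset)$ and $e_A=1-x_A$. Definition 3.1 gives
$$d(B\mid W)\le e_A\quad\text{whenever } A\in W \text{ and } A,B \text{ share an atom.}\tag{1}$$

## 4 Splitting and Batching Loops

**Example 4.1.** Consider the 4-path $Q()\leftarrow R_1(A,B)\otimes R_2(B,C)\otimes R_3(C,D)$ with $N^{1/2}$ cells of memory. The table $M(c)=\bigoplus_dR_3(c,d)$ may be too large to store. If the $C$-values have degree at most $N^{1/4}$, we recompute $M(c)$ for every tuple of $R_2$. If they have larger degree, there are at most $N^{3/4}$ of them. We then hash them to $N^{1/4}$ buckets, store $M$ for one bucket at a time, and scan $R_1$ and $R_2$ once per bucket. Both cases take time $\tilde O(N^{5/4})$. An RPT plan with this much memory has time exponent $2$.

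We now define the loops in general. Give each variable its own hash function from values to bit strings. A *state* consists of a set $W$ of bound variables with values $\mathbf w$, a hash prefix for every variable, and stored sets $L_A$ for some variables. Initially nothing is bound or stored, and all prefixes are empty.

A *candidate* for $A\notin W$ is a value that lies in every list $R_i[A\mid\mathbf w]$ with $A\in X_i$, has the current hash prefix of $A$, and lies in $L_A$ if that set exists.

**Definition 4.2.** A *nest* is a sequence of loops. Each loop acts on an unbound variable $A$ and has one of three forms, where $\delta\ge0$.

- $\mathsf{bind}(A)$ binds $A$ to each of its candidates in turn. Inside a nest we write this loop simply as $A$.
- $\mathsf{split}(A,\delta)$ extends the prefix of $A$ in all possible ways to length $\lceil h_A\log N\rceil$. Here $h_A$ is the sum of the parameters $\delta$ of all loops on $A$ so far, including this one.
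- $\mathsf{batch}(A,B,\delta)$ does the same. In each iteration it also stores, as $L_A$, all values that become candidates for $A$ when $B$ is bound to one of its candidates. The variable $B\ne A$ must be unbound and stays unbound. This loop must be the first loop on $A$.

The cost of a nest under a profile $d$ is computed from left to right. We keep track of $W$, the numbers $h_A$, and numbers $r_A$ that describe $|L_A|$ and start at $\infty$. For $W'\supseteq W$ and $A\notin W'$, put
$$c(A\mid W')=\min\big(r_A,\ (d(A\mid W')-h_A)^+\big).$$
The loop $\mathsf{bind}(A)$ has *fan-out* $c(A\mid W)$, and the other two loops have fan-out $\delta$. The loop $\mathsf{batch}(A,B,\delta)$ sets
$$r_A=\big(c(B\mid W)+d(A\mid W\cup\{B\})-\delta\big)^+$$
and has *overhead* $c(B\mid W)+(d(A\mid W\cup\{B\})-\delta)^+$. The other loops have overhead $0$.

The time $t(p)$ of a nest $p$ is the maximum, over $j$, of the sum of the first $j$ fan-outs plus the $j$-th overhead. For $Z\subseteq V$, using the values at the end of $p$, put
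$$c_p(Z)=\min\sum_jc(A_j\mid W\cup\{A_1,\dots,A_{j-1}\}),$$
where the minimum is over all orderings $A_1,A_2,\dots$ of $Z\setminus W$.

**Definition 4.3.** A *loop decomposition* $\Lambda$ is a tree decomposition with a nest $p_u$ at every node, subject to two conditions.

1. The nest $p_u$ binds every variable of $\chi(u)$.
2. Let $p$ be a prefix of $p_u$ whose last loop acts on $A$. Then $A$ occurs in a bag of the maximal subtree around $u$ in which all nests begin with $p$.

Let $q_u$ be the longest common prefix of the nests of $u$ and its parent. At the root, $q_u$ is empty. We define $t(\Lambda,d)=\max_ut(p_u)$. We define $s(\Lambda,d)$ as the largest of the numbers $c_{q_u}(Z_u)$ and of the numbers $r_A$ set by batch loops.

Adjacent bags execute their common loops together, so the message between them is needed only for one iteration of $q_u$ at a time. Condition 2 ensures that no term is added twice.

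**Definition 4.4.** A plan $\Pi\in\mathcal{BD}(Q)$ assigns a loop decomposition $\Lambda_d$ to every profile $d$. It does so by finitely many cases, defined by rational linear inequalities in $d$. Within one case only the parameters $\delta$ vary, and they are rational affine functions of $d$. The exponents are
$$s(\Pi)=\sup_ds(\Lambda_d,d),\qquad t(\Pi)=\sup_dt(\Lambda_d,d).$$

Algorithm 1 evaluates one loop decomposition. Every node $u$ has a table $M_u$ keyed by $Z_u$, in which absent entries are $\mathbf 0$. For each choice of parts in Lemma 3.2, we call `solve` on the whole tree with $j=0$ and the initial state. The root table is shared by all choices and holds the output.

**Algorithm 1.**
```
solve(T', j, σ)     // the nests in T' share j loops, which produced state σ
  E' := the edges (u, parent(u)) of T' with |q_u| = j
  empty M_u for each edge (u, parent(u)) in E'
  for each component T'' of T' − E', from the bottom up
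    if T'' is a single node u and |p_u| = j
      M_u(w[Z_u]) ⊕= the product, at the bound values w, of the atoms
                     assigned to u and the tables of the children of u
    else
      for each state σ' that loop j+1 of T'' produces from σ
        solve(T'', j+1, σ')
```

**Theorem 4.5.** If $\Pi\in\mathcal{BD}(Q)$, then a Las Vegas algorithm computes $Q$ in space $\tilde O(N^{s(\Pi)})$ and expected time $\tilde O(N+N^{t(\Pi)})$. If $\Pi$ has only bind loops, the algorithm is deterministic and its space is $O(N^{s(\Pi)})$.

We give two small applications. Part (b) improves [9, Thm. 8.2]. It also shows that the time exponent can lie below $\mathit{fhw}$, which is $2$ for the 4-cycle, at space exponent $0$.

**Theorem 4.6.** Let $s$ be rational.

(a) For $0\le s\le1$, the 4-path has a plan with exponents at most $(s,\frac{3-s}2)$.

(b) For $0\le s\le\frac16$, the scalar 4-cycle has a plan with exponents at most $(s,\frac53-s)$.

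*Proof.* (a) Take the bags $AB$, $BC$, $CD$ and put $\delta=(1-s)/2$. If $e_C\le\delta$, use the nests $BA$, $BC$, $BCD$. Both separators are bound by the common prefixes, and (1) bounds the time by $x_B+e_B+e_C\le1+\delta$.

Otherwise $x_C<s+\delta$. With $\ell=\mathsf{split}(C,\delta)$, use the nests $\ell BA$, $\ell BC$, $\ell CD$. Each has time at most $1+\delta$. The separator $B$ is bound, and the separator $C$ costs $(x_C-\delta)^+\le s$.

(b) Name the variables $A_1,\dots,A_4$ along the cycle so that $e=e_{A_3}$ is the largest of the four numbers $e_{A_i}$. Take the bags $A_1A_2A_3$ and $A_1A_4A_3$. If $e\ge\frac12$, the nests $A_1A_3A_2$ and $A_1A_3A_4$ have space $0$ and time at most $1+x_{A_3}\le\frac32$.

If $e<\frac12$, put $\delta=\frac23-s$ and use the nests $A_1\,\ell\,A_2A_3$ and $A_1\,\ell\,A_4A_3$, with $\ell$ chosen as follows.

- If $e\ge\frac13$, let $\ell=\mathsf{split}(A_3,\delta)$. The space is at most $(1-e-\delta)^+\le s$.
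- If $e<\frac13$, let $\ell=\mathsf{batch}(A_3,A_2,\delta)$. The space is at most $r_{A_3}\le(2e-\delta)^+\le s$.

In both cases the time, including any overhead, is at most
$$x_{A_1}+\delta+e_{A_1}+(e-\delta)^+=1+\max(\delta,e)=\tfrac53-s .\qquad∎$$

## 5 Revisiting Recursive Pseudo-Trees

We now compare the new class with the hierarchy of [9]. Every RPT plan can be simulated, and its memory can then be reduced gradually, down to the worst-case size of the output.

**Theorem 5.1.** Let $Q(X)$ have an RPT plan with exponents $(s,t)$. There is a constant $C$ such that, for every rational $s'\in[\rho^*(X),s]$, some plan in $\mathcal{BD}(Q)$ has exponents at most
$$\big(s',\ t+C(s-s')\big).$$
For $s'=s$, this plan has only bind loops.

*Proof sketch.* Each vertex of the RPT becomes a bag. Its nest binds the relevant ancestors from the top down and then the output variables below the vertex. The variables that reset its cache form a common prefix with the parent's nest. Lemma 3.3 bounds both exponents. To save memory, we split the key variables of each table directly after that prefix. ∎

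**Corollary 5.2.** $\mathcal{BD}\prec\mathcal{RPT}$. Moreover, suppose that the best RPT time exponent of $Q(X)$ is not the same for all space bounds $s\ge\rho^*(X)$. Then, at some space bound, $\mathcal{BD}(Q)$ has a strictly smaller time exponent than $\mathcal{RPT}(Q)$.

*Proof.* Domination is the case $s'=s$ of Theorem 5.1. RPT exponents are values of $\rho^*$, so the best RPT time is a step function of the space bound with finitely many steps. Apply Theorem 5.1 to a plan at a jump, with $s'$ slightly to the left of it. Strictness also follows from Theorem 4.6(b) and [9, Thm. 7.7]. ∎

To measure the gap, we need to know what RPT plans can do in sublinear space.

**Lemma 5.3.** If an RPT plan of $Q$ has $s<1$, then $t\ge\rho^*(Y)$ for some set $Y$ of $\mathit{td}(Q)$ variables. In particular, $t\ge\mathit{td}(Q)/r$ if all arities are at most $r$.

For the 4-path this gives $t\ge2$, since any three of its variables have $\rho^*=2$.

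**Theorem 5.4.** Let $K$ be any constant.

(a) Some scalar binary query has a plan in $\mathcal{BD}$ with $s<1$ and $t\le2$, while each of its RPT plans with $s<1$ has $t\ge K$.

(b) For every $r\ge2$, some scalar query of arity $r$ has a plan in $\mathcal{BD}$ with exponents at most $(1/r,\mathit{fhw})$, while each of its RPT plans with $s<1$ has $t\ge\mathit{fhw}+K$.

## 6 Tight Tradeoffs for Tree Queries

A *tree query* is a scalar query whose atoms are binary, have distinct relation symbols, and form a tree. Every tree query has a plan with exponents $(1,1)$. The question is how the time grows when less memory is available.

**Theorem 6.1.** Let $Q$ be a tree query and let $s\in[0,1]$ be rational. Then $\mathcal{BD}(Q)$ contains a plan with space exponent at most $s$ and time exponent at most
$$1+(1-s)(\mathit{td}(Q)-2).$$
If the tree can be rooted so that it has $h$ levels, then the time exponent $1+(1-s)\lceil(h-2)/2\rceil$ is also achievable in this space.

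*Proof sketch.* Following a pseudo-tree, we restrict each variable to at most $N^s$ values. We use a split loop or a batch loop through an earlier neighbour, whichever has the smaller fan-out. The fan-outs of two adjacent variables then sum to at most $1-s$. ∎

Our lower bound concerns algorithms that use annotations only through $\oplus$ and $\otimes$.

**Definition 6.2.** Fix the supports of the relations. A *semiring program* is a sequence of instructions on $S$ registers. Each instruction writes to a register the annotation of an input tuple, a constant, or the sum or product of two registers. At the end, a designated register must hold the answer. We consider the counting semiring $(\mathbb N,+,\cdot)$ and the tropical semiring $(\min,+)$. We require correctness for all positive integer annotations in the first case, and for all nonnegative integer annotations in the second.

The program may depend arbitrarily on the supports, so searching and indexing are free. Once the supports and hash functions are fixed, Algorithm 1 is a semiring program.

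**Theorem 6.3.** Let $Q$ be a tree query and let $1\le S\le N$. There are supports with at most $N$ tuples per relation on which every semiring program with $S$ registers has length
$$\tilde\Omega\big(S\,(N/S)^{\mathit{td}(Q)/2}\big).$$
For the path with $L$ variables and $S=\tilde O(N^s)$, there are also such supports that require length $N^{(1-s)\log L-O(\log\log L)}$.

*Proof sketch.* Each relation is a random lift of a complete bipartite graph. At any moment, the registers can hold partial results for only $O(S)$ values of a variable. In the lift, so small a set spans very few edges. From this we deduce that a join tuple has a short description in terms of one instruction of the program. Hence there must be many instructions. ∎

Complete relations over domains of size $\sqrt N$ cannot give this bound. On them, every tree query takes linear time in space $O(\sqrt N)$.

**Corollary 6.4.** For a tree query and rational $s\in[0,1]$, the best worst-case time exponent $t^*(s)$ of semiring programs with $\tilde O(N^s)$ registers satisfies
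$$\tfrac12(1-s)(\mathit{td}-2)\ \le\ t^*(s)-1\ \le\ (1-s)(\mathit{td}-2).$$
Plans in $\mathcal{BD}$ attain the lower bound for the 4-path and for every complete binary tree with an even number of levels. For the path with $L$ variables, the upper bound is tight up to an additive $O(\log\log L)$.

*Proof.* Combine Theorems 4.6(a), 6.1 and 6.3. A path with $L$ variables has treedepth $\lceil\log(L+1)\rceil$. A complete binary tree with $h$ levels has treedepth $h$, because deleting any vertex leaves a complete binary subtree with $h-1$ levels. ∎

## 7 The Triple $k$-Clique Conjecture

Let $k=2\ell$ with $\ell\ge2$. Let $E$ be a binary relation over the tropical semiring, and in this section put $N=|E|$. For $\ell$-tuples $\mathbf x,\mathbf x'$ with concatenation $(a_1,\dots,a_k)$, put $\omega(\mathbf x,\mathbf x')=\sum_{i<j}E(a_i,a_j)$. The Triple $k$-Clique query asks for
$$\min_{\mathbf x_1,\dots,\mathbf x_4}\ \omega(\mathbf x_1,\mathbf x_2)+\omega(\mathbf x_2,\mathbf x_3)+\omega(\mathbf x_3,\mathbf x_4).$$
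A tree decomposition answers it in space $N^{k/4}$ and time $N^{k/2}$. Conjecture 8.1 of [9] asserts that no algorithm achieves this time in space $O(N^{k/4-\varepsilon})$ for any $\varepsilon>0$. Logarithmic factors in the time are ignored there.

We use the following result.

**Theorem 7.1 (Alman and Vassilevska Williams [3, Thm. 2]).** The min-plus product of two $b\times b$ matrices with integer entries of absolute value $b^{O(1)}$ can be computed deterministically in time $O(b^{2.9995})$ on a word RAM. For real entries, a Las Vegas algorithm that only adds, subtracts and compares reals takes expected time $O(b^{2.998})$.

**Theorem 7.2.** For every even $k\ge4$, the Triple $k$-Clique query can be answered in time $\tilde O(N^{k/2})$ and space $O(N^{k/4-\varepsilon})$, where $\varepsilon=k/160000$. For integer weights of absolute value $N^{O(1)}$, the algorithm is deterministic. For real weights it is Las Vegas, in the model of Theorem 7.1, and the time is expected.

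*Proof sketch.* Using small min-plus products, we stream the message from the third bag polynomially faster than Generic Join does. The saving pays for recomputing that message once for each of $N^\varepsilon$ batches of the first message. ∎

Deeds et al. also suggest a stronger conjecture, that $S^2T=O(N^{k-\varepsilon})$ is impossible for space $S$ and time $T$. This already fails for a pseudo-tree. Bind $\mathbf x_2$ first, and then branch into $\mathbf x_1$ and $\mathbf x_3\mathbf x_4$. The exponents are $(0,3k/4)$.

## 8 Conclusion and Open Problems

Choosing plans by degrees and restricting variables gradually gives a class that strictly dominates recursive pseudo-trees. For infinitely many queries, it is optimal among semiring programs at every space bound. Two directions remain open.

**Lower bounds.** Corollary 6.4 leaves a factor of two for general trees, and it does not apply to unrestricted RAM algorithms. Theorem 7.2 uses more than the semiring operations, so it does not refute the conjecture when that is restricted to semiring programs. We do not know whether the space exponent $1/6$ for the 4-cycle can be lowered.

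**Submodular width.** Our plans use only the degrees of the input relations. They reach the submodular width of the 4-cycle, but we do not claim this for all queries. The general algorithms [17, 1] also partition intermediate results, and it is unclear how to do so when these results do not fit in memory.

## A Appendix for Sections 3 and 4

### A.1 Proof of Lemma 3.2

Fix a relation $R_i$ and an ordering $A_1,\dots,A_k$ of $X_i$. For $j=k,\dots,1$, refine each current part $R$ by classifying its tuples $\mathbf v$ according to
$$\big\lceil\log|R[A_j\mid\mathbf v[A_1,\dots,A_{j-1}]]|\big\rceil .$$
Step $j$ keeps together all tuples that agree on $A_1,\dots,A_{j-1}$. It therefore leaves the lists at positions $j,\dots,k$ intact. In a resulting part, all nonempty lists at position $j$ have lengths in one interval $(2^{n_j-1},2^{n_j}]$. Hence $\prod_j2^{n_j}\le2^k|R_i|\le N$.

Repeat this inside every part for each of the other orderings. Lists only shrink, so the upper bounds obtained earlier remain valid. For a final part $R$, define
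$$d_i(A\mid W)=\Big\lceil\log\max_{\mathbf w}|R[A\mid\mathbf w]|\Big\rceil\Big/\log N .$$
These numbers are nonincreasing in $W$ and satisfy the inequality of Definition 3.1 for every ordering. There are constantly many refinement steps, each with $O(\log N)$ classes.

Each current part is a subarray. To extract one class, sort the subarray, scan it group by group, and swap the groups of that class to the front. The swaps do not disturb the portion still to be scanned. The numbers $d_i$ are also found by sorting and scanning. Nested loops over the classes need $O(1)$ cells and total time $\tilde O(N)$. ∎

### A.2 Proof of Theorem 4.5

Fix one choice of parts, with profile $d$, join $J$ and decomposition $\Lambda_d$.

**Correctness.** For a state $\sigma$, let $\sigma(A)$ be the set of values allowed for $A$. If $A$ is bound, this is its value alone. Otherwise it consists of the values that have the current prefix and lie in $L_A$, if that set exists. Let $J_\sigma=J\cap\prod_A\sigma(A)$.

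A loop on $A$ produces states $\sigma'$ whose sets $\sigma'(A)$ are disjoint subsets of $\sigma(A)$, and it changes no other set. Every $\mathbf v\in J_\sigma$ lies in one of the sets $J_{\sigma'}$. This is clear for bind and split loops. For a batch loop, $\mathbf v[B]$ is a candidate for $B$, so $\mathbf v[A]$ enters $L_A$ in the iteration that has its prefix.

Consider a subtree with top node $u$, and let $U$ be the union of its bags. Its *factors* are the atoms assigned to it and the tables of the nodes hanging directly below it. These tables do not change while the subtree is processed. We claim that processing the subtree in state $\sigma$ has the following effect. There is a finite set $K$ with
$$\{\mathbf v[U]:\mathbf v\in J_\sigma\}\ \subseteq\ K\ \subseteq\ \prod_{A\in U}\sigma(A)\tag{2}$$
such that, for each $\mathbf k\in K$, the product of the factors at $\mathbf k$ is added once to $M_u(\mathbf k[Z_u])$. We prove this by induction on the recursion, both for calls of `solve` and for the processing of one component.

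- At a single node whose nest is complete, $K$ consists of the one bound tuple.
- If a component runs a loop on $A$, then $A\in U$ by condition 2 of Definition 4.3. The sets obtained in different iterations are therefore disjoint, and their union satisfies (2).
- A call of `solve` processes its components from the bottom up, with fresh tables between them. These components form a tree decomposition of $U$, and its separators are the keys of those tables. By distributivity, the claim holds with $K$ the natural join of the components' sets. This join satisfies (2).

For the initial call we get $K\supseteq J$. Tuples outside $J$ have product $\mathbf 0$, so the output is correct for all hash functions.

**Hashing.** Choose the functions independently from a $\kappa$-wise independent family with $O(\log N)$-bit outputs, where $\kappa=C\log N$ for a large constant $C$. Random polynomials over a binary field will do, and they occupy $\tilde O(1)$ cells.

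Fix a set of $n$ values and a prefix of length $j$, and put $\mu=n2^{-j}$. The probability that at least $z=\kappa+\lceil2\mu\rceil$ of the values have this prefix is at most
$$\binom n\kappa2^{-j\kappa}\Big/\binom z\kappa\ \le\ 2^{-\kappa}.\tag{3}$$
We apply (3) to two kinds of sets. The first kind are the lists $R_i[A\mid\mathbf w]$. The second kind are the sets that a loop $\mathsf{batch}(A,B,\delta)$ would store if it ignored the prefix of $A$, one set for each state that reaches the loop. This is the first loop on $A$, so those states and sets do not depend on the hash function of $A$.

There are $N^{O(1)}$ sets and prefixes over all choices of parts. With probability at least $1/2$, each of these sets has $O(\mu+\log N)$ values under each prefix. Assume that this happens.

**Time.** Sort values by hash value first and by the value itself second. The members of a list that have a given prefix can then be enumerated by binary search, in time $\tilde O(1)$ each. Induction along a nest gives two facts.

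- Every stored set has size $\tilde O(N^{r_A})$.
- Given values for any $W'\supseteq W$, the candidates for $A$ number $\tilde O(N^{c(A\mid W')})$, and they can be listed in that time.

For the second fact, scan the set that attains the minimum in the definition of $c$ and probe the others. For the first, note that the set before hashing has size $\tilde O(N^{c(B\mid W)+d(A\mid W\cup\{B\})})$, and apply (3).

So a loop with fan-out $f$ produces $\tilde O(N^f)$ states from each state, in time $\tilde O(N^f)$ apart from building stored sets. With overhead $o$, building one stored set takes time $\tilde O(N^o)$. Tables are balanced search trees, and emptying them is charged to the insertions. The total time is $\tilde O(N^{t(\Lambda_d,d)})$.

**Space.** The table $M_u$ of a non-root node is emptied for every state $\sigma$ produced by $q_u$. Until it is emptied again, each key written to it comes from a later state that binds all of $Z_u$. In that state the bound values agree with some support tuple of each relation, and they are allowed by $\sigma$. Hence, in any ordering of $Z_u\setminus W$, each coordinate of the key is a candidate in $\sigma$ given the earlier coordinates. The table therefore has $\tilde O(N^{c_{q_u}(Z_u)})$ keys. The same bound holds for the keys that one choice of parts adds to the root table. Only constantly many tables and stored sets exist at any moment.

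If a run exceeds its time or space bound, we restart the whole computation with new hash functions. The expected number of runs is at most two.

With only bind loops, no hashing is needed and no logarithmic factors arise in these size bounds. The shared output table has $O(N^{\rho^*(X)})$ keys by the AGM bound [12]. Moreover $\rho^*(X)\le s(\Pi)$, since $d_i(A\mid W)=y_A$ is a profile for every packing $y$. ∎

## B Appendix for Section 5

### B.1 Recursive pseudo-trees as loop decompositions

We recall the definitions of [9, Secs. 6 and 7]. In a pseudo-tree, $\overline{\mathit{desc}}(A)$ consists of $A$ and its descendants, and $\overline{\mathit{out}}(A)=\overline{\mathit{desc}}(A)\cap X$. The *context* $\mathit{con}(A)$ is the set of proper ancestors of $A$ that share an atom with a variable of $\overline{\mathit{desc}}(A)$.

A plan with caches and resets divides each context into an upper, instantiated part and a lower, stored part $\mathit{sto}(A)$. If the instantiated part is empty, then $\mathit{ria}(A)=\emptyset$. Otherwise $\mathit{ria}(A)$ consists of the members of $\overline{\mathit{ra}}(\mathit{parent}(A))$ at or above the lowest instantiated variable. Here
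$$\mathit{ra}(A)=\mathit{ria}(A)\cup\mathit{sto}(A),\qquad\overline{\mathit{ra}}(A)=\mathit{ra}(A)\cup\{A\}.$$
Induction from the root gives $\mathit{con}(A)\subseteq\mathit{ra}(A)\subseteq\overline{\mathit{ra}}(\mathit{parent}(A))$. Listed from the top down, $\mathit{ria}(A)$ is a prefix of both $\overline{\mathit{ra}}(A)$ and $\overline{\mathit{ra}}(\mathit{parent}(A))$.

An RPT with input variables $I$ is such a plan in which $I$ forms a chain above a *real root* $A_0$ with $\mathit{ria}(A_0)=I$. Disjoint subtrees may be replaced recursively. The subtree at $A$ is replaced by an RPT for the query restricted to
$$V_A=\mathit{ra}(A)\cup\overline{\mathit{desc}}(A),$$
with head $\mathit{sto}(A)\cup\overline{\mathit{out}}(A)$ and inputs $\mathit{ria}(A)$ in the same order. The outermost RPT has no inputs.

Call a vertex *retained* if it is neither an input nor in a replaced subtree. The exponent $s$ is the maximum of $\rho^*(\mathit{sto}(A)\cup\overline{\mathit{out}}(A))$, and $t$ is the maximum of $\rho^*(\overline{\mathit{ra}}(A)\cup\overline{\mathit{out}}(A))$. Both maxima range over the retained vertices at all levels of the recursion. This range, and the order of the inputs, are the ones used in the proof of [9, Thm. 7.3].

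**Lemma B.1.** An RPT plan with exponents $(s,t)$ has $\rho^*(X)\le s$. It yields a loop decomposition in which each nest consists of bind loops for exactly the variables of its bag, every bag has $\rho^*\le t$, and every set $Z_u\setminus q_u$ has $\rho^*\le s$.

*Proof.* Let $A$ be retained, or be the root of a replaced subtree. By induction from the bottom up, we show that $\rho^*(\mathit{sto}(A)\cup\overline{\mathit{out}}(A))\le s$, and we build a decomposition $T_A$ on $V_A$ with the following properties.

- It covers every atom that meets $\overline{\mathit{desc}}(A)$.
- Its root bag contains $\mathit{ra}(A)\cup\overline{\mathit{out}}(A)$, and its root nest begins with $\mathit{ria}(A)$.
- Its bags and edges satisfy the two bounds of the lemma.

Suppose that $A$ is replaced by an RPT with real root $A_0$. Take $T_A=T_{A_0}$. An atom that meets $\overline{\mathit{desc}}(A)$ lies inside $V_A$ and meets $\overline{\mathit{desc}}(A_0)$, so it is covered. The other claims follow from $\mathit{ra}(A_0)=\mathit{ria}(A_0)=\mathit{ria}(A)$ and $\overline{\mathit{out}}(A_0)=\mathit{sto}(A)\cup\overline{\mathit{out}}(A)$.

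Suppose that $A$ is retained. Create a root whose nest binds $\overline{\mathit{ra}}(A)$ from the top down and then the rest of $\overline{\mathit{out}}(A)$. This bag has $\rho^*\le t$. It covers the atoms whose lowest variable is $A$, because they lie in $\mathit{con}(A)\cup\{A\}$. Attach $T_B$ for every child $B$ of $A$.

The variables that $V_B$ shares with the rest are exactly $\mathit{ra}(B)\cup\overline{\mathit{out}}(B)$, and they lie in both root bags. So the result is a tree decomposition. Both root nests begin with $\mathit{ria}(B)$. What remains of the separator lies in $\mathit{sto}(B)\cup\overline{\mathit{out}}(B)$, which has $\rho^*\le s$.

At the outermost root this proves the lemma. Condition 2 of Definition 4.3 holds because every loop acts on a variable of its own bag. ∎

### B.2 Proof of Theorem 5.1

Start from the decomposition of Lemma B.1. By Lemma 3.3, its exponents are at most $(s,t)$ under every profile. This settles the case $s'=s$.

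For $s'<s$, fix a profile and treat the non-root nodes $u$ one at a time. Let $A_1,\dots,A_k$ be an ordering that attains $c_{q_u}(Z_u)$, with terms $c_1,\dots,c_k$. Choose $\delta_j\in[0,c_j]$ greedily so that
$$\sum_j\delta_j=\Big(\sum_jc_j-s'\Big)^+\le s-s'.$$
Take the maximal subtree around $u$ whose nests begin with $q_u$. It contains the parent of $u$. In each of its nests, insert the loops $\mathsf{split}(A_j,\delta_j)$ directly after $q_u$.

Every edge inside this subtree gains the new loops in its common prefix. All other common prefixes are unchanged. So condition 2 is preserved for the old loops, and it holds for the new ones because $A_j\in\chi(u)$.

There are no batch loops, so each term $c_j$ drops by exactly $\delta_j$, and the table at $u$ now costs at most $s'$. No other table cost and no old fan-out increases. The time of a nest grows by at most $s-s'$. The root table costs at most $\rho^*(X)\le s'$. We may therefore take $C$ to be the number of tree edges. All choices are piecewise affine in $d$, so they define a plan. ∎

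### B.3 Proof of Lemma 5.3

A nonempty set has $\rho^*\ge1$. So in Lemma B.1 every separator lies in the corresponding common prefix. The bags that contain a variable $A$ are connected, and hence $A$ is preceded by the same sequence in every nest that contains it.

Make the immediate predecessor of $A$ its parent. This gives a rooted forest on $V$ in which every atom lies on a branch. Some branch has at least $\mathit{td}(Q)$ variables, and it lies in one bag. For the last claim of the lemma, use the packing that is $1/r$ everywhere. ∎

### B.4 Proof of Theorem 5.4

(a) Take a tree query with $\mathit{td}\ge2K$ and put $s=1-1/\mathit{td}$. Apply Theorem 6.1 and Lemma 5.3.

(b) Take variables $P_1,\dots,P_L$ and a set $H=H_1\sqcup\dots\sqcup H_L$ with $|H_i|=r-1$. The query has one atom for each $r$-set that is contained in some $H\cup\{P_j,P_{j+1}\}$. A subset $Y$ of such a set with $|Y|\ge r$ has $\rho^*(Y)=|Y|/r$. The sets $H\cup\{P_j,P_{j+1}\}$ are cliques and form a path decomposition, so $\mathit{fhw}=(|H|+2)/r$.

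Each variable of $H$ is adjacent to all other variables, so $\mathit{td}=|H|+\lceil\log(L+1)\rceil$. For large $L$, Lemma 5.3 gives the claim about RPT plans.

For the new plan, put $\delta_i=(d(P_i\mid H)-1/r)^+$. The nest of bag $j$ binds $H$ in a fixed order, runs $\mathsf{split}(P_i,\delta_i)$ for all $i$, and then binds $P_j$ and $P_{j+1}$. Each separator has just one unbound variable, which costs at most $1/r$.

Let $y$ be the vector of fan-outs on $H$. In the nest of bag $j$, the loops on the path variables contribute the following totals:

- $d(P_j\mid H)$ for $P_j$;
- $\max(\delta_{j+1},d(P_{j+1}\mid H\cup\{P_j\}))$ for $P_{j+1}$;
- $\delta_i$ for every other $P_i$.

Let $I=\{i\ne j:\delta_i>0\}$. For $i\in I$, the set $H_i\cup\{P_i\}$ is an atom, so Lemma 3.3 gives $y(H_i)+\delta_i\le(r-1)/r$. Let $H'=H\setminus\bigcup_{i\in I}H_i$, which contains $H_j$. By Lemma 3.3 again,
$$y(H')+d(P_j\mid H)+d(P_{j+1}\mid H\cup\{P_j\})\le(|H'|+2)/r .$$
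Adding these inequalities bounds the time by $(|H|+2)/r$. ∎

## C Appendix for Section 6

### C.1 Proof of Theorem 6.1

Let $P$ be a pseudo-tree in which every set $\overline{\mathit{desc}}(A)$ is connected in the query. The usual recursive description of treedepth gives one with $\mathit{td}(Q)$ levels. The rooted query tree itself is another. We prove the time bound
$$1+(1-s)\max\rho^*(\mathit{anc}(A)\setminus\{B\}),\tag{4}$$
where $\mathit{anc}(A)$ is the set of proper ancestors of $A$ in $P$, and the maximum is over all atoms $\{B,A\}$ with $B$ above $A$. For the first choice of $P$, the sets in (4) have at most $\mathit{td}(Q)-2$ elements. For the second, they are paths with at most $h-2$ variables. So (4) implies the theorem.

**The loops.** From the top down, we define a loop $\ell_A$ and numbers $g_A,\delta_A,c_A$ for every variable. Put
$$g_A=\min\Big(x_A,\ \min_B\big(c_B+d(A\mid B)\big)\Big),\qquad\delta_A=(g_A-s)^+,\qquad c_A=\min(g_A,s),$$
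where $B$ ranges over the ancestors of $A$ that are adjacent to $A$ in the query. If $g_A=x_A$, let $\ell_A=\mathsf{split}(A,\delta_A)$. Otherwise let $\ell_A=\mathsf{batch}(A,B,\delta_A)$ for a minimizing $B$.

Let $\pi_A$ be the sequence of these loops from the root of $P$ down to $A$. After $\pi_A$ we have $c(A\mid\emptyset)=c_A\le s$, and $r_A=c_A$ if $\ell_A$ is a batch loop.

We have $\delta_A\le1-s$ for all $A$. For an atom with $B$ above $A$, (1) gives
$$\delta_B+g_A\le\delta_B+c_B+d(A\mid B)=g_B+d(A\mid B)\le1.\tag{5}$$
Hence $\delta_A+\delta_B\le1-s$, whether or not $\delta_A$ is zero. It follows that $\delta(Y)\le(1-s)\rho^*(Y)$ for every set $Y$.

**The decomposition.** Take the incidence tree of the query. A variable $A$ has bag $\{A\}$ and nest $\pi_A\,A$. An atom with $B$ above $A$ has bag $\{B,A\}$ and nest $\pi_A\,B\,A$.

The nests that begin with $\pi_A$ belong to the variables in $\overline{\mathit{desc}}(A)$ and to the atoms that meet this set. These nodes form a subtree that contains the bag $\{A\}$, so condition 2 holds. An edge with separator $\{A\}$ has $\pi_A$ in its common prefix, so the space is at most $s$.

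**The time.** The fan-outs in the nest of the atom $\{B,A\}$ sum to at most
$$\delta(\mathit{anc}(A)\setminus\{B\})+\delta_B+c_B+\max(\delta_A,d(A\mid B)).$$
The last three terms sum to at most $1$, by (5) and by $\delta_A+\delta_B+c_B\le(1-s)+s$. If $\ell_A$ is a batch loop through $B$, the same expression bounds the fan-outs up to $\ell_A$ plus its overhead.

Now consider the nest of a variable $A$. If $A$ has a neighbour $B$ above it, the fan-outs sum to $\delta(\mathit{anc}(A)\setminus\{B\})+\delta_B+g_A$, and (5) applies. Otherwise $A$ has a neighbour below it, and the sum is at most that of their common atom. This proves (4). ∎

### C.2 Lemmas for Theorem 6.3

Fix a semiring program with $S$ registers and $T$ instructions, numbered from $0$. We use parse trees as in [13, 15], and we divide time dyadically as in [20].

A *parse tree* is obtained by unfolding the computation of the answer. It keeps one operand of each $\oplus$ and both operands of each $\otimes$. We discard trees that have a constant leaf $\mathbf 0$. Treating annotations as indeterminates, we give each parse tree the monomial formed by the annotations it loads. For $\mathbf v\in J$, let $\mu_{\mathbf v}=\prod_iR_i(\mathbf v[X_i])$.

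**Lemma C.1 (cf. [13]).** The monomial of every parse tree is divisible by some $\mu_{\mathbf v}$. Every $\mu_{\mathbf v}$ is the monomial of some parse tree.

*Proof.* Over the counting semiring, correctness is an identity of polynomials, and nothing cancels.

Over the tropical semiring, the program computes a minimum of affine functions, one for each parse tree. Scaling the annotations by a factor that tends to infinity shows that the minimum of their linear parts is also the correct answer. For the first claim, give weight $0$ to the annotations of the parse tree and weight $1$ to all others. The answer is then $0$, so some $\mu_{\mathbf v}$ uses only annotations of weight $0$.

For the second claim, give weight $1$ to the factors of $\mu_{\mathbf v}$ and weight $m+1$ to all others. The answer is $m$. A parse tree that attains it has degree $m$ and uses only factors of $\mu_{\mathbf v}$. By the first claim, its monomial is $\mu_{\mathbf v}$. ∎

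Fix one parse tree for each $\mu_{\mathbf v}$. It loads one tuple for each atom. The index of that instruction is the *load time* of the atom for $\mathbf v$.

**Lemma C.2.** There are sets $P(\theta,A)$ of at most $2^mS$ values, one for each time $\theta$ and variable $A$, with the following property. Let $\mathbf v\in J$, and let $C$ be a subtree of the query with at least two atoms. Then $\mathbf v[A]\in P(\theta,A)$ for some variable $A$ of $C$ and some time $\theta$. This time is determined by the load time of any one atom of $C$ together with an integer at most $\lceil\log T\rceil$.

*Proof.* Say that a set $G$ of atoms *cuts* $A$ if $A$ occurs both in an atom of $G$ and in an atom outside $G$. Suppose that the parse trees of $\mathbf v$ and $\mathbf v'$ contain the same instruction, and that the two subtrees below it load the same set $G$ of atoms. Exchanging these subtrees gives a parse tree with one tuple per atom. By Lemma C.1, those tuples join. So $\mathbf v$ and $\mathbf v'$ agree on every variable that $G$ cuts.

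Just before time $\theta$, the registers hold the results of at most $S$ instructions. Each of them, together with a set $G$ that cuts $A$, determines at most one value of $A$ in this way. Let $P(\theta,A)$ be the set of these values.

Write the load times of the atoms of $C$ in binary with $\lceil\log T\rceil$ digits. Let $\theta$ be their longest common prefix followed by $10\cdots0$. It is determined by any one of these times and the length of the prefix.

Some atom of $C$ is loaded before $\theta$ and some atom is not. Since $C$ is connected, two such atoms share a variable $A$. Follow the parse tree upward from the earlier load to the last instruction before $\theta$. Its parent has index at least $\theta$, so its result is in a register just before time $\theta$. Its subtree contains the earlier atom and not the later one. Hence $\mathbf v[A]\in P(\theta,A)$. ∎

**Lemma C.3.** Let $n=S\Delta\ge2$. There is a $\Delta$-regular bipartite graph with $n$ vertices on each side that has the following property. If $P$ lies on one side and $|P|\le\lambda S$, then the edges incident with $P$ can be oriented so that every out-degree is at most $30\lambda+10\log n$.

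*Proof.* Take a random lift [16] of $K_{\Delta,\Delta}$. That is, replace each vertex by $S$ copies and each edge by an independent uniformly random perfect matching. Any $z$ given edges are all present with probability at most $(\mathrm e/S)^z$. This follows from $S!/(S-j)!\ge(S/\mathrm e)^j$, applied to each matching.

Take nonempty sets of sizes $p\le p'$ on opposite sides, and let $z=\lceil15pp'/S+5p'\log n\rceil$. They span at least $z$ edges with probability at most
$$\binom{pp'}z\Big(\frac{\mathrm e}S\Big)^z\le\Big(\frac{\mathrm e^2pp'}{zS}\Big)^z\le2^{-z}\le n^{-5p'}.$$
For each $p'$ there are at most $2n^{2p'}$ such pairs of sets, and $\sum_{p'\ge1}2n^{-3p'}<1$. So in some lift, every pair spans at most $15pp'/S+5p'\log n$ edges.

In that lift, every subgraph formed by edges incident with $P$ has at most $15\lambda+5\log n$ edges per vertex. Repeatedly remove a vertex of minimum degree and orient its remaining edges outward. ∎

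### C.3 Proof of Theorem 6.3

We may assume $T\le N^{O(1)}$.

**General trees.** Put $\Delta=\lfloor\sqrt{N/S}\rfloor$, and let every support be the graph of Lemma C.3. Each relation has $S\Delta^2\le N$ tuples, and $|J|=S\Delta^{|V|}$. For each atom, each side and each set $P$ on that side, fix an orientation as in the lemma, with $\lambda=|P|/S$.

Let $\mathbf v\in J$, and let $C$ be a subtree with at least two atoms. We define a walk in $C$. It starts at the variable $A$ given by Lemma C.2, with the set $P=P(\theta,A)$, and it maintains $\mathbf v[A]\in P$.

Consider the neighbours $B\in C$ of the current variable $A$, other than the one from which the walk arrived. Suppose that, for one of them, the orientation for $P$ directs the edge from $\mathbf v[A]$ to $\mathbf v[B]$. Then move to $B$, and replace $P$ by its set of out-neighbours in that orientation. If there is no such neighbour, stop.

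The walk never turns back, so it stops within $m$ steps at a variable $A^*$. All sets along the way have size $\tilde O(S)$, and all out-degrees are $\tilde O(1)$. The sets and orientations are determined by $\theta$ and the sequence of visited variables.

For every neighbour $B\in C$ of $A^*$, the value $\mathbf v[A^*]$ is an out-neighbour of $\mathbf v[B]$ in one of these orientations. If the walk arrived from $B$, this is why it moved. Otherwise, this is why it stopped. So, given $\theta$, the walk and $\mathbf v[B]$, there are only $\tilde O(1)$ possibilities for $\mathbf v[A^*]$.

Now write $\tau=\mathit{td}(Q)$, and let $C_1$ be the whole tree. For $j=1,\dots,\tau-2$, run the walk in $C_j$ and call its end $A_j^*$. Let $C_{j+1}$ be a component of $C_j-A_j^*$ of largest treedepth. Deleting a vertex lowers the treedepth by at most one. So each $C_j$ in which we run the walk has treedepth at least $3$, and hence at least two atoms. The last subtree $C_{\tau-1}$ contains an atom $R^*$.

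We describe $\mathbf v$ by the following data.

1. The load time of $R^*$. There are $T$ possibilities. It determines $R^*$ and the values of its two variables.
2. For each $j$, the integer of Lemma C.2 and the walk. There are $\tilde O(1)$ possibilities. Since $R^*$ lies in every $C_j$, these data determine every time $\theta$.
3. The remaining values, in order of distance from $R^*$. Each has at most $\Delta$ possibilities, given the value of its neighbour towards $R^*$. For $A_j^*$ that neighbour lies in $C_j$, so there are only $\tilde O(1)$ possibilities.

The variables $A_j^*$ are distinct and do not occur in $R^*$. Therefore
$$S\Delta^{|V|}=|J|\le\tilde O\big(T\,\Delta^{|V|-2-(\tau-2)}\big),$$
which gives $T=\tilde\Omega(S\Delta^\tau)=\tilde\Omega(S(N/S)^{\tau/2})$.

**Long paths.** We may assume that $L$ is large. Put $K=\lceil\log L\rceil$ and $\Delta=\lfloor N^{1/(K+1)}\rfloor$. Use the de Bruijn graph: values are strings in $[\Delta]^K$, and consecutive values overlap in $K-1$ letters. Each relation has $\Delta^{K+1}\le N$ tuples. A join tuple is a string of $L+K-1$ letters, and its variables are the windows of length $K$.

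Starting from the whole path, repeat the following $q=\lfloor\log(L/(2K+2))\rfloor$ times. Apply Lemma C.2 to the current segment and obtain a variable $A$. Delete all variables at distance less than $K$ from $A$, and keep the longer remaining side. The number of variables in the segment, plus $2K$, shrinks by a factor of at most two in each round. So every round is possible, and the last segment contains an atom $R^*$.

The $q$ chosen windows are disjoint from each other and from the $K+1$ letters of $R^*$. Given the load time of $R^*$, each chosen window has $\tilde O(S)$ possibilities. Counting as before gives
$$T=\tilde\Omega\big(\Delta^{K+1}(\Delta^K/S)^q\big).$$
The exponent is at least $1+q(1-s)-q/(K+1)\ge q(1-s)$, and $q=\log L-O(\log\log L)$. ∎

## D Appendix for Section 7

### Proof of Theorem 7.2

Put $\kappa=1/2000$ and $\eta=\kappa/20$, so that $\varepsilon=\ell\eta/2$. Call a tuple $(a_1,\dots,a_j)$ a *clique* if $(a_i,a_{i'})$ is in the support of $E$ for all $i<i'$. For $j\ge2$, there are $O(N^{j/2})$ cliques of length $j$. Generic Join lists them in time $\tilde O(N^{j/2})$ and constant space, for any variable order [19].

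Define
$$f(\mathbf x)=\min_{\mathbf z}\omega(\mathbf z,\mathbf x),\qquad g(\mathbf x)=\min_{\mathbf z}\omega(\mathbf x,\mathbf z).$$
The answer is the minimum of $f(\mathbf x_2)+\omega(\mathbf x_2,\mathbf x_3)+g(\mathbf x_3)$ over all pairs of $\ell$-cliques.

**Streaming $g$.** We produce a stream of pairs $(\mathbf x,\text{value})$. Each $\ell$-clique occurs at most twice, and its least value is $g(\mathbf x)$. A clique with $g(\mathbf x)=\infty$ may be absent. The stream takes time $\tilde O(N^{\ell-\varepsilon})$ and space $O(N^{3\ell/8})$.

Call a vertex *light* if it occurs in at most $\Delta=N^{1/2-\eta}$ tuples, and *heavy* otherwise. There are at most $n=\lceil2N^{1/2+\eta}\rceil$ heavy vertices. We store them and pad the list with isolated vertices to length $n$.

*Cliques $(\mathbf x,\mathbf z)$ with a light vertex.* Go through the $\ell$-cliques $\mathbf x$. If $\mathbf x$ has a light vertex, try all $O(\Delta^\ell)$ tuples $\mathbf z$ of its neighbours. Otherwise, continue Generic Join to list the light vertices $c$ for which $(\mathbf x,c)$ is a clique. For each such $c$ and each position of $c$ in $\mathbf z$, try the $O(\Delta^{\ell-1})$ ways to fill the other positions with neighbours of $c$. Output the least value found for $\mathbf x$. This needs constant additional space. Since $\ell-1\ge\ell/2$, the time is
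$$\tilde O\big(N^{\ell/2}\Delta^\ell+N^{(\ell+1)/2}\Delta^{\ell-1}\big)=\tilde O\big(N^{\ell-(\ell-1)\eta}\big)\le\tilde O(N^{\ell-\varepsilon}).$$

*Cliques with only heavy vertices.* Write $\mathbf x=(\mathbf u,\mathbf u')$, with parts of lengths $\lfloor\ell/2\rfloor$ and $\lceil\ell/2\rceil$. Grouping the terms of $\omega$ gives
$$\omega(\mathbf x,\mathbf z)=\alpha(\mathbf u,\mathbf u')+\beta(\mathbf u,\mathbf z)+\gamma(\mathbf z,\mathbf u').$$
Each entry of $\alpha,\beta,\gamma$ takes constantly many lookups. The minimum over $\mathbf z$ is $\alpha$ plus the min-plus product of $\beta$ and $\gamma$.

Divide the matrices into blocks of side $b=\lfloor N^{\ell/8}\rfloor$. Every dimension is at least $n^{\lfloor\ell/2\rfloor}\ge N^{\ell/6}\ge b$. Compute one output block at a time with Theorem 7.1, generating the input blocks when they are needed, and output its finite entries. Infinite entries are represented by a sufficiently large number. Integer weights have absolute value $b^{O(1)}$, as the theorem requires.

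One block product touches $O(b^3)$ cells, which a search tree stores in space $O(b^3)=O(N^{3\ell/8})$. In the Las Vegas case, we restart a product that exceeds twice its expected time bound, so the space bound always holds. The time is
$$\tilde O\big(n^{2\ell}b^{-\kappa}\big)=\tilde O\big(N^{\ell+2\ell\eta-\kappa\ell/8}\big)=\tilde O(N^{\ell-\varepsilon}).$$

**Batching $f$.** Run Generic Join on the first $k$-clique, with the variables of $\mathbf x_2$ first. It produces the pairs $(\mathbf x_2,f(\mathbf x_2))$ one after another, in total time $\tilde O(N^\ell)$ and constant space. Collect them in batches of $\lceil N^{\ell/2-\varepsilon}\rceil$ pairs, suspending Generic Join after each batch. There are $O(N^\varepsilon)$ batches.

For each batch, produce the stream for $g$. Combine each streamed pair with each pair of the batch, and keep the least total. The streams take time $\tilde O(N^\varepsilon\cdot N^{\ell-\varepsilon})$ altogether. There are $O(N^{\ell/2}\cdot N^{\ell/2})$ combinations, each with constantly many lookups. So the time is $\tilde O(N^\ell)=\tilde O(N^{k/2})$, and the space is $O(N^{\ell/2-\varepsilon}+N^{3\ell/8})=O(N^{k/4-\varepsilon})$. ∎
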